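\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Chyb}{\mathsf{C}_{\rm hyb}}
\newcommand{\piref}{\pi_{\rm ref}}
\newcommand{\unif}{\mathsf{unif}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\range}{range}

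\title{Covered or Observed: When Offline Data and Online Preferences\\ Suffice for Alignment with Hidden State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid reinforcement learning from human feedback (RLHF) aims to let offline data handle one part of a problem and online exploration handle the rest. We show that this is possible in partially observable environments, where online learning alone can need exponentially many samples and offline learning alone can be impossible. Polynomially many offline trajectories and online comparisons suffice whenever the offline data covers those directions of the hidden state that the observations do not reveal. The data need not cover the optimal policy, the environment need not be revealing, and the behavior policy may be unknown. The bound depends on one coefficient, built from a coverage matrix and an observation matrix. We also prove a converse: for any fixed positive emission matrix and any fixed offline belief distribution that visits every state, polynomial sample complexity is possible if and only if this coefficient is finite. The proof rests on an operator inequality that bounds the extrapolation error by its own square, which prevents errors from compounding over the horizon.
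\end{abstract}

\section{Introduction}

RLHF tunes a language model from comparisons between its outputs \citep{christiano}. In a conversation or an episode of tool use, the quality of the outcome depends on things the model does not see, such as the user's intent or the state of a program. The natural description is a partially observable Markov decision process (POMDP). Comparisons are expensive, so we want to know when a polynomial number of them is enough.

Each of the two usual sources of data comes with a strong requirement. Online learning takes exponentially many episodes in general \citep{kal}. The standard remedy is to assume that the observations reveal every direction of the hidden state \citep{jin20,liu22}. Offline guarantees for history-dependent policies ask that the data cover the relevant beliefs, and they ask for a revealing condition as well \citep{zj25}.

\citet{bose} asked whether an offline dataset that is too poor to learn from can still reduce the cost of online exploration. In their analysis of linear MDPs, the data takes care of some directions and the online phase explores the others. Linear MDPs are already learnable online, however, so the saving is polynomial in the dimension. With hidden state, the same idea bears on whether efficient learning is possible at all: \textit{if the offline data covers some directions of the hidden state and the observations reveal the others, do the two add up?}

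We prove that they do, and we identify the sense in which they must complement each other.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Data & Hidden state & Requirement on hidden directions\\
\midrule
\citet{li23,tfw} & hybrid & no & ---\\
\citet{bose} & hybrid, preferences & no & ---\\
\citet{liu22,liu23} & online & yes & observed\\
\citet{zj25} & offline (evaluation) & yes & covered \emph{and} observed\\
This paper & hybrid, preferences & yes & covered \emph{or} observed\\
\bottomrule
\end{tabular}
\caption{The closest polynomial sample complexity results.}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We define a coefficient $\Chyb(\Sigma,\Omega)$ from the second moment $\Sigma$ of the offline beliefs and the Gram matrix $\Omega$ of the observations. It is finite exactly when $\ker\Omega\subseteq\range\Sigma$, and it can be a small constant when both matrices are singular. Every POMDP can be learned with a number of samples polynomial in $\Chyb$ and its size (Theorem~\ref{thm:main} and Corollary~\ref{cor:tab}).
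\item There are three-state problems with $\Chyb\le4$ on which unlimited offline data fails and online learning needs exponentially many queries (Theorem~\ref{thm:sep}). They are not revealing, and their optimal policies are not covered.
\item The condition is sharp. When $\Chyb=\infty$, and the emissions and the mean offline belief are positive, no hybrid learner has polynomial sample complexity (Theorem~\ref{thm:dich}).
\end{itemize}
These results are statistical. The polynomial has large degree, and the algorithm is not computationally efficient.

\subsection{Paper Organization}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} sets up the model. Section~\ref{sec:alg} gives the algorithm and its guarantee. Section~\ref{sec:lb} states the lower bounds, and Section~\ref{sec:con} lists open questions. The proofs are in the appendices.

\section{Related Work}\label{sec:rel}

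\paragraph{Theory of RLHF.}
\citet{xpo} analyze optimistic preference optimization in deterministic token-level MDPs, and \citet{bose} add offline data to their method. Later work removes the exponential dependence on the reward range in bandit models \citep{sepopo}, treats stochastic MDPs with trajectory feedback \citep{cjrx}, and studies computation \citep{fmr}. The state is observed in all of these papers. Our theorem assumes a realizable class of models, where \citet{bose} assume a realizable class of policies, so it does not formally contain theirs.

\paragraph{Theory of Hybrid RL.}
Guarantees for hybrid learning in MDPs were given by \citet{xie21}, \citet{song} and \citet{wp}. \citet{li23}, \citet{tx24} and \citet{tfw} allow the offline data to cover only part of the problem. Like \citet{li23}, we build an online policy that imitates the coverage of the data. \citet{tx26} use offline coverage of the optimal policy in POMDPs under a mixing assumption.

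\paragraph{Learning with Hidden State.}
Polynomial online guarantees are known for revealing POMDPs \citep{jin20,liu22}, POMDPs decodable from a short window \citep{efroni}, and well-conditioned predictive state representations \citep{liu23,cbm}. Our likelihood confidence sets come from this line of work. Belief coverage was introduced for offline evaluation by \citet{zj24,zj25}.

Querying concatenations of known prefixes and suffixes goes back to automata learning \citep{angluin,beimel}. \citet{lm} and \citet{gls} give noise-tolerant versions for low-rank sequence models, and the latter grow their set of suffixes adaptively. \citet{kwon} concatenate policies to explore latent MDPs. Our progress measure is the determinant argument for barycentric spanners \citep{ak}, which \citet{gmr} used in POMDPs. To our knowledge, the mixed condition and the quadratic inequality that handles it are new.

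\section{Preliminaries}\label{sec:pre}

\subsection{RLHF with Hidden State}
A model $M$ has $S$ hidden states, $A$ actions, a finite observation set $\cO$, horizon $H$ and a fixed initial state $s_1$. At step $h$ the learner sees $o_h\sim\OO_h(\cdot\mid s_h)$ and chooses $a_h$. The state then moves to $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,o_h,a_h)$. The first observation is the prompt. The rewards $r_h(s_h,o_h,a_h)\ge0$ are not observed, and they satisfy $\sum_h\max r_h\le R$ with $R\ge1$. Superscripts indicate the model, and $\star$ marks the true model $M^\star$.

A \emph{prefix} of length $h$ is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, and $\tau=\tau_H$ is a trajectory. Policies may depend on the whole observed history. We write $\pi(p)$ for the product of the action probabilities along $p$, $\PP^{M,\pi}$ for the law of $\tau$, and $\unif$ for the uniform policy.

\paragraph{Preference Model.}
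The reward of a trajectory is $r^M(\tau)=\E^M[\sum_hr_h\mid\tau]\in[0,R]$, set to zero if $M$ cannot produce $\tau$. A \emph{query} names two policies. They are run independently from a common random prompt and produce $\tau,\tau'$. The learner sees both trajectories and a Bradley--Terry label, which favors $\tau$ with probability $\sigma(r^\star(\tau)-r^\star(\tau'))$, where $\sigma(x)=1/(1+e^{-x})$. The goal is to maximize
\[
J_\beta(\pi)=\E^{\star,\pi}\Big[r^\star(\tau)-\beta\log\frac{\pi(\tau)}{\piref(\tau)}\Big]
\]
over a compact policy class $\Pi$, for a given reference policy $\piref$ and $\beta\ge0$.

\paragraph{Operators.}
We use the observable operators $U_h(o,a)_{s',s}=\OO_h(o\mid s)\,\mathbb T_h(s'\mid s,o,a)$ \citep{jaeger}. A \emph{segment of type $(j,h)$} is a sequence $z=(o_{j+1},a_{j+1},\dots,o_h,a_h)$. Its operator
\[
U(z)=U_h(o_h,a_h)\cdots U_{j+1}(o_{j+1},a_{j+1})
\]
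maps $V_j$ to $V_h$, where $V_h=\RR^S$ for $h\ge1$ and $V_0=\RR$ is the coordinate of $s_1$. Unmarked norms are $\ell_1$ norms and the induced operator norms. For every policy $\nu$ on segments of a given type,
\begin{equation}\label{eq:contr}
\sum_z\nu(z)\|U(z)v\|\le\|v\|.
\end{equation}
For a prefix $p$, let $x(p)=U(p)1$. The \emph{belief} $b(p)=x(p)/\|x(p)\|$ is the law of the next hidden state given $p$. We set $b(p)=0$ if $x(p)=0$.

\subsection{Offline, Online and Hybrid RLHF}

\paragraph{Offline RLHF.}
The dataset contains $N$ independent comparisons whose trajectories come from an unknown behavior policy $\pi_b$. Our algorithm uses one trajectory from each pair and does not need the labels. The coverage of a policy $\pi$ at step $h$ is
\[
\Sigma^M_h(\pi)=\E^{M,\pi}\big[b^M(\tau_h)\,b^M(\tau_h)^\top\big].
\]

\paragraph{Online RLHF.}
The learner makes $T$ adaptive queries. To measure what it can observe, we equip each model with maps $\psi^M_h$ from segments of type $(h,H)$ to the unit ball of a Euclidean space. Let $F^M_h$ be the matrix whose column $s$ is $\E^{M,\unif}[\psi^M_h(z)\mid s_{h+1}=s]$, and put
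\[
\Omega^M_h=(F^M_h)^\top F^M_h .
\]
By default $\psi_h$ is the one-hot encoding of the next observation, so that $\Omega_h=\OO_{h+1}^\top\OO_{h+1}$. One may instead encode several steps, or use low-dimensional features of a large observation.

\paragraph{Hybrid RLHF.}
The learner receives the offline data and then makes its queries. It cannot reset the environment to an offline history.

\section{Hybrid Learning by Splicing}\label{sec:alg}

\subsection{Algorithm Description}
The algorithm compares models through their predictions. Let $q_h(s,o,a)$ be the expected reward from step $h$ onward when all later actions are uniform, and let $\bar q_h(s,o)$ be its average over $a$. For $0\le h<H$, the \emph{readout} $O_h$ is the linear map that sends $v\in V_h$ to the concatenation of two vectors:
\[
\Big(\sum_sv_s\,\PP^{\unif}(z\mid s_{h+1}=s)\Big)_{z\text{ of type }(h,H)},\qquad
\Big(\sum_sv_s\,\OO_{h+1}(o\mid s)\,\frac{q_{h+1}(s,o,a)-\bar q_{h+1}(s,o)}{AR}\Big)_{o,a}.
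\]
The first predicts the future under uniform actions and the second predicts advantages. Note that $\|O_h\|\le2$. Define the pseudometric
\[
\dist_\pi(M,M')=\sum_{h=0}^{H-1}\sum_{|p|=h}\pi(p)\,\big\|O^M_hx^M(p)-O^{M'}_hx^{M'}(p)\big\|.
\]

For a prefix $p$ of length $j$, the \emph{continuation} $\pi[p]$ is the policy that starts after step $j$, ignores the actual first $j$ steps, and acts as $\pi$ would if they had been $p$. The algorithm keeps a library $\cL_j$ of policies that start after step $j$. A \emph{splice} is specified by times $0\le j_0\le\dots\le j_4<H$ and policies $\nu_i\in\cL_{j_{i-1}}$ for $i=1,\dots,4$. It follows a roll-in policy $\mu$ for $j_0$ steps, follows $\nu_i$ on steps $j_{i-1}+1,\dots,j_i$, and acts uniformly after step $j_4$.

\begin{algorithm}[ht]
\caption{Hybrid Learning by Splicing}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} model class $\cM$, offline trajectories, bound $C$, and the parameters in \eqref{eq:par}.
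\STATE Let $\cM_0$ be the models whose offline log-likelihood is within $2\iota$ of the maximum.
\STATE Let $\widehat\Sigma^M_h$ be the average of $b^M(\tau_h)b^M(\tau_h)^\top$ over the offline trajectories. Choose any policy $\mu$ with
\begin{equation}\label{eq:mu}
\widehat\Sigma^M_h+\lambda I\preceq4\big(\Sigma^M_h(\mu)+\lambda I\big)\qquad\text{for all }M\in\cM_0,\ 1\le h<H.
\end{equation}
\STATE Let $\cM_1=\{M\in\cM_0:\Chyb(\Sigma^M_h(\mu)+\lambda I,\Omega^M_h)\le8C\text{ for }1\le h<H\}$ (Definition~\ref{def:c}).
\STATE Set $\cL_j=\{\unif\}$ for all $j$.
\FOR{rounds $1,\dots,K$}
\STATE Query every splice $n$ times against $\piref$.
\STATE Let $\cV$ be the models in $\cM_1$ whose log-likelihood on all splice queries so far is within $2\iota$ of the maximum over $\cM_1$.
\STATE If $\dist_\pi(M,M')\le\varepsilon_0$ for all $M,M'\in\cV$ and all policies $\pi$, pick any $\widehat M\in\cV$ and \textbf{return} a maximizer $\widehat\pi$ of $J^{\widehat M}_\beta$ over $\Pi$.
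\STATE Otherwise take a violating $\pi$ and run it $m$ times. Add $\pi[\tau_j]$ to $\cL_j$ for each resulting $\tau$ and each $0\le j<H$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The offline likelihood ratios do not involve $\pi_b$, since its action probabilities cancel. If a step is infeasible or the rounds run out, the algorithm returns an arbitrary policy.

\subsection{Assumptions}
\begin{assumption}[Realizability]\label{as:real}
The class $\cM$ is finite and contains $M^\star$.
\end{assumption}
\begin{assumption}[Bounded regularizer]\label{as:v}
For all $\pi\in\Pi$, $|\beta\log(\pi(\tau)/\piref(\tau))|\le V_{\max}$ whenever $\pi(\tau)>0$.
\end{assumption}
Corollary~\ref{cor:tab} removes the first assumption. The second is that of \citet{xpo} and \citet{bose}. When $\beta=0$, we take $\Pi$ to be all policies and $V_{\max}=0$.

\subsection{Model Complexity Measures}
\begin{definition}\label{def:c}
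Let $\Sigma,\Omega\succeq0$ have orthonormal eigenvectors $u_i$ and $v_j$, with eigenvalues $\alpha_i$ and $\omega_j$. With the convention $0/0=0$,
\[
\Chyb(\Sigma,\Omega)=\sum_{i,j}\frac{\langle u_i,v_j\rangle^2}{\alpha_i+\omega_j}.
\]
\end{definition}
The coefficient is finite if and only if $\ker\Omega\subseteq\range\Sigma$. It is at most $\min\{\tr\Sigma^{-1},\tr\Omega^{-1}\}$. If the two matrices share an eigenbasis, it equals $\sum_i1/(\alpha_i+\omega_i)$, so each direction may be supplied by either source.

The map $X\mapsto\Sigma X+X\Omega$ has eigenvectors $u_iv_j^\top$ and eigenvalues $\alpha_i+\omega_j$. Hence
\begin{equation}\label{eq:var}
\Chyb(\Sigma,\Omega)=\sup_X\big\{2\tr X-\tr(X^\top\Sigma X)-\tr(X\Omega X^\top)\big\}.
\end{equation}
In particular, $\Chyb$ is decreasing in each argument, and $\Chyb(\Sigma/8,\Omega)\le8\,\Chyb(\Sigma,\Omega)$. When $\Sigma\succ0$, the maximizer satisfies
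\begin{equation}\label{eq:syl}
\Sigma X+X\Omega=I,\qquad \tr(X^\top\Sigma X)+\tr(X\Omega X^\top)=\Chyb(\Sigma,\Omega).
\end{equation}

\subsection{Main Results}
Let $C\ge1$ and $\varepsilon,\delta\in(0,1)$. Put $L=10HSAC$ and, for a large absolute constant $c_0$,
\begin{equation}\label{eq:par}
\begin{gathered}
\varepsilon_0=\frac{\varepsilon}{2(AR+V_{\max})},\qquad\lambda=\varepsilon_0^2L^{-c_0},\qquad K=\lceil H^2S^2\log_2(S/\lambda)\rceil+1,\\
\iota=\log\frac{8SHK|\cM|}{\delta},\qquad m=\lceil16H\iota/\varepsilon_0\rceil,\qquad n=\lceil(44e^R/\lambda)^2\iota\rceil.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:real} and~\ref{as:v} hold and that
\begin{equation}\label{eq:cond}
\Chyb\big(\Sigma^\star_h(\pi_b),\Omega^\star_h\big)\le C\qquad\text{for }1\le h<H.
\end{equation}
If $N\ge16\iota/\lambda$, then with probability at least $1-\delta$ Algorithm~\ref{alg} finds a model with $\dist_\pi(\widehat M,M^\star)\le\varepsilon_0$ for every policy $\pi$, and
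\[
\max_{\pi\in\Pi}J_\beta(\pi)-J_\beta(\widehat\pi)\le\varepsilon.
\]
The required $N$, and $e^{-2R}$ times the number of queries, are bounded by a polynomial of absolute degree in $H,S,A,C,R,V_{\max},1/\varepsilon$ and $\log(|\cM|/\delta)$.
\end{theorem}

\begin{corollary}\label{cor:tab}
Let $M^\star$ be any POMDP that satisfies \eqref{eq:cond} with $\Omega_h=\OO_{h+1}^\top\OO_{h+1}$, and let Assumption~\ref{as:v} hold. Then an $\varepsilon$-optimal policy can be learned with probability $1-\delta$ from $e^{2R}\,\mathrm{poly}(H,S,A,|\cO|,C,R,V_{\max},1/\varepsilon,\log(1/\delta))$ offline and online samples.
\end{corollary}

For a revealing POMDP, \eqref{eq:cond} holds with any data. The corollary therefore includes the polynomial learnability of that class \citep{jin20,liu22}, with worse exponents.

\paragraph{Idea of the proof.}
Equation~\eqref{eq:syl} splits each hidden vector into two parts. One can be \emph{prepared} by reweighting roll-in histories, and the other can be \emph{read} from the observations. Applying this splitting step by step multiplies the error by a polynomial factor at each step, which gives an exponential bound.

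We treat all steps at once. Let $G$ be the operator that propagates hidden vectors along a policy in a candidate model. Let $\Gh$ be a substitute assembled from library segments, with coefficients that would be correct in the true model. Let $D$ be the difference between the two, measured from prepared inputs to read outputs. Accuracy on splices implies $\|D\|\le\mathrm{poly}\cdot(\text{statistical error}+\|D\|^2)$, so $D$ is either very small or fairly large. Discounting time deforms $D$ continuously to zero while preserving the inequality. Hence $D$ is very small.

\section{Lower Bounds and the Reach of Hybrid Learning}\label{sec:lb}
In this section $\beta=0$, $R=1$ and $\Omega_h=\OO_{h+1}^\top\OO_{h+1}$.

\subsection{Each Source Alone}
\begin{theorem}\label{thm:sep}
For each $k\ge1$ there is a family of $4^k$ problems with $S=A=3$ and $H=2k+1$ that satisfy \eqref{eq:cond} with $C=4$, and for which the following hold.
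\begin{enumerate}
\item Every offline learner has expected suboptimality at least $1-2^{-k}$ on some problem, however many labeled pairs it sees.
\item Every online learner with $T$ queries and no offline data has expected suboptimality at least $1-(2T+1)2^{-k}$ on some problem.
\item For $1\le h<H$, both $\Sigma_h(\pi_b)$ and $\Omega_h$ are singular. For $k<h<H$, the belief under the optimal policy is orthogonal to every offline belief.
\end{enumerate}
\end{theorem}
By Theorem~\ref{thm:main}, a hybrid learner solves these problems with $\mathrm{poly}(H,1/\varepsilon)$ samples.

\subsection{Both Sources Together}
Fix an emission matrix $\OO$ with positive entries. Fix also a finitely supported distribution over beliefs whose mean has positive entries, and let $\Sigma$ be its second moment. Let $\mathfrak P(\Sigma,\OO)$ be the set of all problems, with any $H$ and $A$, in which $\OO_h=\OO$ at every step and $\Sigma_h(\pi_b)=\Sigma$ for $1\le h<H$.

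\begin{theorem}\label{thm:dich}
The problems in $\mathfrak P(\Sigma,\OO)$ can be solved to accuracy $\varepsilon$ with probability $0.9$ from $\mathrm{poly}(H,A,1/\varepsilon)$ offline and online samples if and only if $\ker\OO\subseteq\range\Sigma$.

If the inclusion fails, there are constants $\gamma>0$ and $A_0$ such that, for all $H\ge2$ and $A>A_0$, accuracy $\gamma^H/4$ requires $2T+1>(A-A_0)^{H-1}/2$. This holds even with unlimited offline data.
\end{theorem}

Thus it is not enough for the data to visit every hidden state. It is also not enough for $\Sigma+\Omega$ to be well conditioned, although adding the matrices is what linear regression would suggest. For example, take two states, one observation and the single offline belief $(1/3,2/3)$. Then $\Sigma+\Omega$ is invertible, but the inclusion fails.

\section{Conclusion and Future Work}\label{sec:con}
Offline coverage and observability can replace each other one direction at a time. Together they give polynomial sample complexity on problems that neither source of data can solve alone, and Theorem~\ref{thm:dich} shows that the condition linking them cannot be dropped.

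Three questions remain open. We have not determined the best exponents. Condition~\eqref{eq:cond} concerns all hidden directions, and there may be a version that concerns only those used by a good policy. Finally, it would be useful to find subclasses in which the search over models can be done efficiently.

\appendix
\section{Upper Bound Proofs}
We write $a\lesssim b$ if $a\le L^cb$ for an absolute constant $c$ that does not depend on $c_0$. The Hellinger distance is defined by $\Hel^2(\PP,\QQ)=\sum(\sqrt\PP-\sqrt\QQ)^2$, so $\|\PP-\QQ\|\le2\Hel(\PP,\QQ)$.

\subsection{Concentration Lemmas}
The first lemma is standard; see, for example, \citet{liu23}.

\begin{lemma}\label{lem:mle}
Let adaptively collected samples have conditional laws $\QQ^M_1,\QQ^M_2,\dots$ under model $M$, and let $\ell(M)$ be their log-likelihood. With probability at least $1-|\cM|e^{-\iota}$, at all times and for all $M\in\cM$,
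\[
\sum_i\Hel^2(\QQ^M_i,\QQ^\star_i)\le\ell(M^\star)-\ell(M)+2\iota.
\]
On this event, $\ell(M^\star)$ is within $2\iota$ of the maximum, and every $M$ with $\ell(M)\ge\ell(M^\star)-2\iota$ has total squared Hellinger error at most $4\iota$.
\end{lemma}
\begin{proof}
The conditional mean of $\sqrt{\QQ^M_i/\QQ^\star_i}$ is $1-\Hel^2/2\le e^{-\Hel^2/2}$. So $\exp\big(\frac12[\ell(M)-\ell(M^\star)+\sum_i\Hel^2]\big)$ is a nonnegative supermartingale. Apply Ville's inequality and a union bound.
\end{proof}

\begin{lemma}\label{lem:mu}
With probability at least $1-\delta/2$, condition~\eqref{eq:mu} is feasible and $M^\star\in\cM_1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mle}, except with probability $\delta/8$, we have $M^\star\in\cM_0$ and $\Hel^2(\PP^{M,\pi_b},\PP^{\star,\pi_b})\le4\iota/N\le\lambda/4$ for all $M\in\cM_0$.

The matrix Chernoff bound \citep[Theorem 1.1]{tropp} implies the following. The average of $N$ i.i.d.\ positive semidefinite $S\times S$ matrices with mean $I$ and spectral norm at most $u$ lies between $I/2$ and $2I$, except with probability $2Se^{-N/(8u)}$. Put $\bar\Sigma^M_h=\E^{\star,\pi_b}[b^M(\tau_h)b^M(\tau_h)^\top]$. Apply the bound to $b^M(b^M)^\top+\lambda I$, multiplied on both sides by $(\bar\Sigma^M_h+\lambda I)^{-1/2}$, with $u=2/\lambda$. Except with probability $\delta/4$, for all $M$ and $h$,
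\begin{equation}\label{eq:ch}
\tfrac12(\bar\Sigma^M_h+\lambda I)\preceq\widehat\Sigma^M_h+\lambda I\preceq2(\bar\Sigma^M_h+\lambda I).
\end{equation}
The triangle inequality for $\|f\sqrt\PP\|_2$ gives $\E_\PP f^2\le2\E_\QQ f^2+2\|f\|_\infty^2\Hel^2(\PP,\QQ)$. Taking $f=\langle b^M,v\rangle$ yields $\bar\Sigma^M_h\preceq2\Sigma^M_h(\pi_b)+\lambda I/2$ for $M\in\cM_0$. With \eqref{eq:ch}, this shows that $\pi_b$ satisfies \eqref{eq:mu}.

For any feasible $\mu$, applying \eqref{eq:ch} and \eqref{eq:mu} to $M^\star$ gives $\Sigma^\star_h(\pi_b)+\lambda I\preceq8(\Sigma^\star_h(\mu)+\lambda I)$. By \eqref{eq:var},
\[
\Chyb(\Sigma^\star_h(\mu)+\lambda I,\Omega^\star_h)\le8\,\Chyb(\Sigma^\star_h(\pi_b)+\lambda I,\Omega^\star_h)\le8C.\qedhere
\]
\end{proof}

From now on we work on the event of Lemma~\ref{lem:mu} and the event of Lemma~\ref{lem:mle} for the splice queries.

\begin{lemma}\label{lem:splice}
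In every round, for every $M\in\cV$ and every splice $\xi$ with $j_4=h$,
\[
\sum_{|p|=h}\xi(p)\,\big\|O^M_hx^M(p)-O^\star_hx^\star(p)\big\|\le\lambda.
\]
\end{lemma}
\begin{proof}
Let $\eta$ be the $\ell_1$ distance between the laws of a query of $\xi$ under $M$ and under $M^\star$. Lemma~\ref{lem:mle} gives $\eta\le4\sqrt{\iota/n}\le\lambda/(11e^R)$. The first part of the readout contributes $\|\PP^{M,\xi}-\PP^{\star,\xi}\|\le\eta$.

The label probabilities of the two models differ by at most $\eta$ in mean under $M$. Put $e=r^M-r^\star$. Since $\sigma'\ge e^{-R}/4$ on $[-R,R]$, we get $\E^M|e(\tau)-e(\tau')|\le4e^R\eta$. Define
\[
\bar r^M(\tau)=r^M(\tau)-\E^{M,\piref}[e(\tau')\mid o_1],\qquad \bar r^\star=r^\star.
\]
The two trajectories are independent given $o_1$, so Jensen's inequality gives $\E^{M,\xi}|\bar r^M-r^\star|\le4e^R\eta$. The signed measures $\rho^M=\bar r^M\,\PP^{M,\xi}$ therefore satisfy $\|\rho^M-\rho^\star\|\le(4e^R+R)\eta$.

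Let $\rho^M(p,o,a)$ be the marginal on the first $h+1$ steps. Coordinate $(o,a)$ of $\xi(p)O^M_hx^M(p)$ equals
\[
\frac1R\Big(\rho^M(p,o,a)-\frac1A\sum_{a'}\rho^M(p,o,a')\Big),
\]
because neither the past rewards nor the shift by a function of $o_1$ depends on $a$. So the second part contributes at most $2\|\rho^M-\rho^\star\|/R$. The total is at most $(3+8e^R)\eta\le\lambda$.
\end{proof}

\subsection{A Quadratic Inequality}
In the next lemma, $P$ gives the part of a vector that can be prepared, and $YO$ gives the part that can be read. Neither has to be a projection.

\begin{lemma}\label{lem:quad}
Let $B,\Gh,P$ be operators on a normed space, with $B$ invertible and $G=B^{-1}$. Let $O$ map this space to a second normed space and let $Y$ map back, with $P+YO=I$. Suppose that all six operators have norm at most $\Lambda$, where $\Lambda\ge2$. Put $E=B\Gh-I$ and $E'=\Gh B-I$, and assume that
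\begin{equation}\label{eq:five}
\|OZP\|\le\theta\qquad\text{for }Z\in\{E,\ E',\ EB,\ \Gh E,\ \Gh EB\}.
\end{equation}
Then $D=O(G-\Gh)P$ satisfies $\|D\|\le\Lambda^{c}(\theta+\|D\|^2)$ for an absolute constant $c$.
\end{lemma}
\begin{proof}
Write $\approx$ for equality up to an operator of norm $\Lambda^{O(1)}\theta$. Let $\Delta=G-\Gh$. Then
\[
\Delta=-GE,\qquad B\Delta=-E,\qquad \Delta B=-E'.
\]
Put $W=YOBP=BP-PBP$. For $Q\in\{P,W\}$, assumption~\eqref{eq:five} gives $OEQ\approx0$ and $O\Gh EQ\approx0$. Using $G=\Gh+\Delta$, we obtain
\begin{equation}\label{eq:a}
O\Delta Q=-O\Gh EQ-O\Delta(P+YO)EQ\approx-DEQ.
\end{equation}
Next, $\Delta P=(P+YO)\Delta P=P\Delta P+YD$. Multiplying on the left by $B$ gives
\begin{equation}\label{eq:b}
-EP=BP\Delta P+BYD.
\end{equation}
Take $Q=P$ in \eqref{eq:a} and substitute \eqref{eq:b}:
\begin{equation}\label{eq:c}
D\approx(DBP)\Delta P+DBYD.
\end{equation}
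It remains to show that the first term is also quadratic in $D$. Taking $Q=W$ in \eqref{eq:a},
\[
DBP=O\Delta(BP-W)=-OE'P-O\Delta W\approx DEW.
\]
Multiplying \eqref{eq:b} on the left by $YO$ and using $OEP\approx0$ gives $W\Delta P\approx-YOBYD$. Substituting these two relations into \eqref{eq:c} yields
\[
D\approx D\,(I-EYO)BY\,D.
\]
Now take norms.
\end{proof}

\subsection{From Splices to All Policies}
The following objects are used only in the analysis. For a function $c$ on the segments of one type, write $U^M(c)=\sum_zc(z)U^M(z)$.

For each type $(j,h)$ with $0\le j<h<H$, we maintain a basis $(\Phi_i)$ of the linear maps $V_j\to V_h$. It has at most $S^2$ elements. Each $\Phi_i$ comes with a function $c_i$ such that
\begin{equation}\label{eq:inv}
\|\Phi_i-U^\star(c_i)\|\le\lambda,\qquad |c_i|\le\nu\ \text{ pointwise for some }\nu\in\cL_j.
\end{equation}
Initially the $\Phi_i$ are the matrix units times $\lambda$, and $c_i=0$. Let $(f_i)$ be the coordinate functionals of the basis. A policy $\nu$ that starts after step $j$ is \emph{spanned} if, for every such type $(j,h)$ and every $i$,
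\begin{equation}\label{eq:span}
\sum_z\nu(z)\,|f_i(U^\star(z))|\le2.
\end{equation}

If some $\nu\in\cL_j$ violates \eqref{eq:span}, we may perform a \emph{swap}. We replace $c_i$ by $c(z)=\nu(z)\operatorname{sign}f_i(U^\star(z))$, and $\Phi_i$ by $U^\star(c)$. This preserves \eqref{eq:inv}.

\begin{lemma}\label{lem:swap}
Fewer than $K$ swaps can occur in total.
\end{lemma}
\begin{proof}
Fix a type whose basis has $d\le S^2$ elements. The absolute determinant of the basis starts at $\lambda^d$, and a swap multiplies it by $f_i(U^\star(c))>2$. By \eqref{eq:contr}, every basis element has Frobenius norm at most $\sqrt S$, so the determinant never exceeds $S^{d/2}$. This type therefore has at most $S^2\log_2(S/\lambda)$ swaps. There are fewer than $H^2$ types.
\end{proof}

\begin{lemma}\label{lem:key}
Fix a round, a model $M\in\cV$ and a policy $\pi$. If $c_0$ is large enough, then
\[
\dist_\pi(M,M^\star)\le\frac{\varepsilon_0}4+4H\,\PP^{\star,\pi}\big(\pi[\tau_j]\text{ is not spanned for some }j<H\big).
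\]
\end{lemma}
\begin{proof}
Let $\cT$ be the set of prefixes $p$ of length less than $H$ such that $\pi[p']$ is spanned for every prefix $p'$ of $p$, including $p$ itself. If $\cT$ is empty, the claim follows from $\dist_\pi\le4H$. Otherwise $\cT$ is a rooted tree. We work on $\bigoplus_{p\in\cT}V_{|p|}$ with the $\ell_1$ norm. Below, $M'$ stands for either $M$ or $M^\star$.

\medskip\noindent\emph{Step 1: propagation.}
Let $\bU^{M'}$ have the block $\pi(a\mid p,o)\,U^{M'}_{|p|+1}(o,a)$ from node $p$ to each child $poa\in\cT$. Put $B^{M'}=I-\bU^{M'}$. Its inverse $G^{M'}$ has the block $\pi[p](z)\,U^{M'}(z)$ from $p$ to $pz$.

Define $\Gh^{M'}$ to have identity diagonal blocks and, for nonempty $z$, the block
\[
\pi[p](z)\sum_if_i(U^\star(z))\,U^{M'}(c_i)
\]
from $p$ to $pz$. The sum uses the basis for the type of $z$. By \eqref{eq:contr}, \eqref{eq:inv} and \eqref{eq:span},
\begin{equation}\label{eq:norms}
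\|B^{M'}\|\le2,\qquad\|G^{M'}\|\le H,\qquad\|\Gh^{M'}\|\le2HS^2,\qquad\|\Gh^\star-G^\star\|\le2HS^2\lambda.
\end{equation}
Let $O^{M'}$ be the block diagonal operator with block $O^{M'}_{|p|}$ at node $p$.

\medskip\noindent\emph{Step 2: splitting the identity.}
For $j\ge1$, let $X_j$ solve $(\Sigma^M_j(\mu)+\lambda I)X_j+X_j\Omega^M_j=I$, and put $P^M_j=(\Sigma^M_j(\mu)+\lambda I)X_j$. Define
\[
Y_jy=X_j(F^M_j)^\top\sum_z\psi^M_j(z)\,y_z,
\]
where $z$ indexes the first part of the readout. Then $Y_jO^M_j=X_j\Omega^M_j$, so $P^M_j+Y_jO^M_j=I$.

Let $g_s(p)=\langle b^M(p),X_je_s\rangle$. Since $M\in\cM_1$, equation~\eqref{eq:syl} gives
\begin{equation}\label{eq:x}
\|Y_j\|\le\sqrt{8SC},\qquad\E^{M,\mu}g_s(\tau_j)^2\le8C,\qquad\|g_s\|_\infty\le\|X_je_s\|_2\le\sqrt{8C/\lambda}.
\end{equation}
By the definition of $\Sigma^M_j(\mu)$,
\begin{equation}\label{eq:p}
P^M_je_s=\sum_{|p|=j}\mu(p)g_s(p)\,x^M(p)+\lambda X_je_s.
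\end{equation}
Define its counterpart in the true model with the same weights:
\[
P^\star_je_s=\sum_{|p|=j}\mu(p)g_s(p)\,x^\star(p).
\]
Lemma~\ref{lem:splice} with $j_0=\dots=j_4=j$ shows that the two laws of $\tau_j$ under $\mu$ are within $\lambda$ in $\ell_1$. Hence $\|P^\star_je_s\|\le\E^{\star,\mu}|g_s|\le2\sqrt{8C}$.

At the root, set $P^M_0=P^\star_0=1$ and $Y_0=0$. Then \eqref{eq:p} holds there with $g=1$ and $X_0=0$. Assemble these blocks into block diagonal operators $P^M,P^\star,Y$ on the tree. Their norms are $\lesssim1$, and $P^M+YO^M=I$.

\medskip\noindent\emph{Step 3: short products agree in the two models.}
We claim that, for any product $Z$ of at most four factors from $\{\bU,\Gh\}$,
\begin{equation}\label{eq:tr}
\|O^MZ^MP^M-O^\star Z^\star P^\star\|\lesssim\sqrt\lambda.
\end{equation}

The block of either factor from node $p$ to node $p'$ has the form $\sum_c\kappa(p,p',c)\,U^{M'}(c)$. For $\Gh$, the index $c$ runs over the $c_i$ of each type and over the indicator of the empty segment. For $\bU$, it runs over the indicators of single steps $(o,a)$. Two properties hold.
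\begin{itemize}
\item[(a)] The coefficients $\kappa$ are the same in both models, and $\sum_{p'}|\kappa(p,p',c)|\le2$ for each $p$ and $c$. For $\Gh$ this is \eqref{eq:span}.
\item[(b)] For each type, $\sum_c|c(z)|$ is bounded by a sum of at most $S^2+A$ weights $\nu(z)$ of library policies, counted with repetition. For $\Gh$ this is \eqref{eq:inv}. For $\bU$, take $A$ copies of $\unif$.
\end{itemize}
Pad $Z$ with identities so that it has four factors. Apply the operator in \eqref{eq:tr} to the vector $e_s$ at a node of depth $j$, and sum over the output nodes. By (a), the norm of the result is at most
\[
16\sum_{c^1,\dots,c^4}\big\|O^M_hU^M(c^4)\cdots U^M(c^1)P^M_je_s-O^\star_hU^\star(c^4)\cdots U^\star(c^1)P^\star_je_s\big\|.
\]
Here the types of $c^1,\dots,c^4$ are consecutive, beginning at $j$ and ending at some $h$. Fix the types, for which there are at most $H^4$ choices, and substitute \eqref{eq:p}. The term $\lambda X_je_s$ contributes at most $2(S^2+A)^4\lambda\|X_je_s\|$ to the sum, by (b) and \eqref{eq:contr}. What remains inside each norm is
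\[
\sum_{p,z_1,\dots,z_4}\mu(p)\,g_s(p)\prod_{i=1}^4c^i(z_i)\,\Big[O^M_hx^M(pz_1z_2z_3z_4)-O^\star_hx^\star(pz_1z_2z_3z_4)\Big].
\]
By (b), the total weight $\mu(p)\prod_i\sum_{c^i}|c^i(z_i)|$ is bounded by the sum of the weights of at most $(S^2+A)^4$ splices. Lemma~\ref{lem:splice} therefore bounds this contribution by $(S^2+A)^4\|g_s\|_\infty\lambda$. Both contributions are $\lesssim\sqrt\lambda$ by \eqref{eq:x}, which proves \eqref{eq:tr}.

\medskip\noindent\emph{Step 4: the quadratic inequality and continuity.}
In the true model, $E^\star=B^\star(\Gh^\star-G^\star)$ and $(E')^\star=(\Gh^\star-G^\star)B^\star$ have norm $\lesssim\lambda$ by \eqref{eq:norms}. Each of the five operators in \eqref{eq:five} is a signed sum of a bounded number of products covered by \eqref{eq:tr}. So the operators of $M$ satisfy the hypotheses of Lemma~\ref{lem:quad}, with $\Lambda\lesssim1$ and $\theta\lesssim\sqrt\lambda$.

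All our operators send a node only to itself and its descendants. For such an operator $Z$ and $t\in[0,1]$, form $Z_t$ by multiplying each block from depth $j$ to depth $h$ by $t^{h-j}$. The map $Z\mapsto Z_t$ preserves sums and products, fixes block diagonal operators, and does not increase the $\ell_1$ operator norm. Hence Lemma~\ref{lem:quad} applies to $B^M_t,G^M_t,\Gh^M_t$ with the same constants. For $D_t=O^M(G^M_t-\Gh^M_t)P^M$ we get
\[
\|D_t\|\le\Gamma\big(\sqrt\lambda+\|D_t\|^2\big)\qquad\text{for all }t\in[0,1],
\]
where $\Gamma\lesssim1$. Choose $c_0$ so that $4\Gamma^2\sqrt\lambda<1$. The inequality then excludes the value $\|D_t\|=2\Gamma\sqrt\lambda$. Since $D_0=0$ and $D_t$ is continuous, $\|D_1\|<2\Gamma\sqrt\lambda$.

Combining this with \eqref{eq:tr} for $Z=\Gh$ and with \eqref{eq:norms} gives
\[
\zeta:=\|O^MG^MP^M-O^\star G^\star P^\star\|\lesssim\sqrt\lambda.
\]

\medskip\noindent\emph{Step 5: conclusion.}
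Applying this operator to the unit vector at the root gives
\[
\sum_{p\in\cT}\pi(p)\,\big\|O^M_{|p|}x^M(p)-O^\star_{|p|}x^\star(p)\big\|\le\zeta.
\]
The first part of the readout preserves total mass. So the quantities $u^{M'}=\sum_{h<H}\PP^{M',\pi}(\tau_h\notin\cT)$ satisfy $u^M\le u^\star+\zeta$. Prefixes outside $\cT$ contribute at most $2u^M+2u^\star$ to the distance. Therefore
\[
\dist_\pi(M,M^\star)\le3\zeta+4u^\star\le3\zeta+4H\,\PP^{\star,\pi}(\tau_{H-1}\notin\cT).
\]
Finally, $3\zeta\le\varepsilon_0/4$ when $c_0$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Consider a round in which the algorithm does not stop. One of the two disagreeing models is more than $\varepsilon_0/2$ from $M^\star$ on the chosen policy $\pi$. By Lemma~\ref{lem:key}, a run of $\pi$ produces an unspanned continuation with probability at least $\varepsilon_0/(16H)$. Except with conditional probability $e^{-\iota}$, one of the $m$ runs does so. That continuation enters the library, and we perform a swap.

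By Lemma~\ref{lem:swap}, the algorithm stops within $K$ rounds. The total failure probability is at most $\delta/2+|\cM|e^{-\iota}+Ke^{-\iota}\le\delta$. Since $M^\star\in\cV$, the stopping rule gives $\dist_\pi(\widehat M,M^\star)\le\varepsilon_0$ for all $\pi$.

The term $h=H-1$ of $\dist_\pi$ bounds $\|\PP^{\widehat M,\pi}-\PP^{\star,\pi}\|$. So for $\pi\in\Pi$ the regularizer differs between the two models by at most $V_{\max}\varepsilon_0$. In any model $M$, telescoping the value of the uniform policy gives
\[
J^M_0(\pi)-J^M_0(\unif)=AR\sum_{h<H}\sum_{|p|=h}\pi(p)\sum_{o,a}\pi(a\mid p,o)\,\big(O^M_hx^M(p)\big)_{o,a}.
\]
Thus $J^M_\beta(\pi)-J^M_0(\unif)$ differs between $\widehat M$ and $M^\star$ by at most $(AR+V_{\max})\varepsilon_0=\varepsilon/2$, uniformly over $\Pi$. It follows that $\widehat\pi$ is $\varepsilon$-optimal.

Each library has at most $1+Km$ members. Counting each run of a policy as one query, the algorithm makes at most $K\big(m+nH^5(1+Km)^4\big)$ queries. \qed

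\subsection{Proof of Corollary~\ref{cor:tab}}
Let $\cM$ consist of the POMDPs whose probabilities and rewards are multiples of $\eta$, where $1/\eta$ is an integer. Then $\log|\cM|=O(HS^2A|\cO|\log(2R/\eta))$. Round $M^\star$ to a model $M^\circ\in\cM$, rounding the rewards down. Under any policy, the joint law of the hidden states and the trajectory moves by $O(H(S+|\cO|)\eta)$ in $\ell_1$.

If two joint laws are $u$ apart in $\ell_1$, their conditional expectations of a variable bounded by one differ by at most $2u$ in mean. Apply this to the beliefs and to the total reward. It follows that $\Sigma_h(\pi_b)$, $\Omega_h$, the values $J_\beta(\pi)$ and the law of any query all move by at most $\eta\cdot\mathrm{poly}(H,S,|\cO|,R,V_{\max})$.

The parameter $\lambda$ does not depend on $\eta$, while $N$ and $T$ depend on it only polylogarithmically. So we can choose $\eta$, with $\log(1/\eta)$ polynomial in the parameters, such that:
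\begin{itemize}
\item $\Sigma_h(\pi_b)$ and $\Omega_h$ each move by at most $\lambda/2$ in spectral norm;
\item the values move by at most $\varepsilon$;
\item the runs of the algorithm under $M^\star$ and $M^\circ$ can be coupled to agree with probability $1-\delta$.
\end{itemize}
By \eqref{eq:var}, $\Chyb(\Sigma^\circ_h(\pi_b)+\lambda I,\Omega^\circ_h)\le C$. This is the only form in which the proof of Theorem~\ref{thm:main} uses \eqref{eq:cond}, namely in Lemma~\ref{lem:mu}. The theorem therefore applies to $M^\circ$, and the output is $3\varepsilon$-optimal for $M^\star$ with probability $1-2\delta$. Rescale $\varepsilon$ and $\delta$. \qed

\section{Lower Bound Proofs}
Both constructions are combination locks in the style of \citet{kal}.

\subsection{Proof of Theorem~\ref{thm:sep}}
The states are $1,2,3$, and $s_1=1$. States $1$ and $2$ emit one symbol and state $3$ emits another. The actions are $0,1,\bot$, and the secret is $u\in\{0,1\}^{2k}$. Every transition leads to state $2$, with the following exceptions.
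\begin{itemize}
\item At steps $h\le k$, action $u_h$ keeps state $1$. At steps $h>k$, action $\bot$ keeps state $1$.
\item At step $k+1$, action $u_{k+1}$ moves state $1$ to state $3$. At steps $k+1<h\le2k$, action $u_h$ keeps state $3$.
\end{itemize}
The reward is $1$ if $s_H=3$ and $0$ otherwise, so it is earned exactly by playing $u$. The behavior policy plays $(u_1,\dots,u_k,\bot,\dots,\bot)$ or $(\bot,\dots,\bot)$ with equal probability.

For $1\le h<H$ we have $\Sigma_h=\mathrm{diag}(\frac12,\frac12,0)$. The vectors $e_1-e_2$, $e_1+e_2$ and $e_3$ are eigenvectors of both $\Sigma_h$ and $\Omega_h$. Their eigenvalues are $\frac12,\frac12,0$ for $\Sigma_h$ and $0,2,1$ for $\Omega_h$. Hence $\Chyb=2+\frac25+1<4$. The optimal belief is $e_3$ for $k<h<H$. This proves the third claim.

Now draw $u$ uniformly. The offline data is independent of $u_{k+1},\dots,u_{2k}$, and the observations along the successful path do not depend on $u$. So an offline learner succeeds with probability at most $2^{-k}$.

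For an online learner, run it first in an environment with constant observations and zero reward. The real run agrees with this one unless some trajectory begins with $u_1,\dots,u_k$. There are $2T$ queried trajectories and one drawn from the output policy. So the learner succeeds with probability at most $(2T+1)2^{-k}$. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}
If $\ker\OO\subseteq\range\Sigma$, then $\Chyb$ is a finite constant and Corollary~\ref{cor:tab} applies.

Otherwise there are $v\in\ker\OO$ and $w\in\ker\Sigma$ with $\langle w,v\rangle=1$. The entries of $v$ sum to zero, because the columns of $\OO$ sum to one. Let $b_1,\dots,b_{A_0}$ be the support of the belief distribution and let $\bar b$ be its mean. Then $\langle w,b_i\rangle=\langle w,\bar b\rangle=0$. Write $\OO_o$ for row $o$ of $\OO$.

\paragraph{Construction.}
There are $A_0$ reset actions and $A-A_0$ key actions. The secret $u$ is a sequence of $H-1$ key actions. Set
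\[
U_h(o,a)=\begin{cases}
b_i\,\OO_o&\text{if }a\text{ is reset }i,\\
(\bar b+\gamma v)\,\OO_o&\text{if }h=1\text{ and }a=u_1,\\
\bar b\,\OO_o+\gamma vw^\top&\text{if }1<h<H\text{ and }a=u_h,\\
\bar b\,\OO_o&\text{otherwise.}
\end{cases}
\]
The only reward is $r_H(s,o,a)=\frac12+\gamma w_s/\OO(o\mid s)$. Since $\bar b$ and $\OO$ are positive, a small constant $\gamma>0$ makes all the operators nonnegative and keeps the reward in $[0,1]$. The column sums of each operator are $\OO_o$, so this defines a POMDP with emission matrix $\OO$. The behavior policy draws reset actions independently from the given distribution. Hence $\Sigma_h(\pi_b)=\Sigma$.

\paragraph{What the learner sees.}
If the actions in a prefix $p$ of length $h\ge1$ are $u_1,\dots,u_h$, then by induction
\[
x(p)=\OO(o_1\mid s_1)\Big(\bar b\prod_{i=2}^h\OO_{o_i}\bar b+\gamma^hv\Big).
\]
For any other nonempty prefix, $x(p)$ is a multiple of $\bar b$ or of some $b_i$. Because $\OO v=0$, the law of the observations given the actions does not depend on $u$. Moreover,
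\[
r(\tau)=\frac12+\frac{\gamma\langle w,x(\tau_{H-1})\rangle}{\OO_{o_H}x(\tau_{H-1})},
\]
which equals $\frac12$ unless the first $H-1$ actions are $u$. In particular, the offline data is independent of $u$.

\paragraph{The bound.}
Summing over trajectories gives $J_0(\pi)=\frac12+g\,p_u(\pi)$, where $g=\gamma^H|\cO|^{H-1}\ge\gamma^H$. Here $p_u(\pi)$ is the probability that $\pi$ plays $u$ when $o_1$ has its true law and the later observations are uniform. The optimal value is $\frac12+g$, and $\sum_up_u(\pi)\le1$.

Draw $u$ uniformly and couple the learner with a run in which all labels are fair coins. The two runs agree unless one of the $2T$ queried trajectories plays $u$. So the expected suboptimality is at least
\[
g\Big(1-\frac{2T+1}{(A-A_0)^{H-1}}\Big).
\]
A learner that is $\gamma^H/4$-optimal with probability $0.9$ has expected suboptimality at most $g/4+g/10<g/2$. It must therefore have $2T+1>(A-A_0)^{H-1}/2$. Given a proposed polynomial bound, fix $H-1$ larger than its degree and let $A\to\infty$ to obtain a contradiction. \qed

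\end{document}
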